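# Model Selection in Block MDPs from Fewer Samples than Observations

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A small Markov Decision Process (MDP) is often seen only through a large number $N$ of possible observations, each emitted by a single state. Learning which state emits which observation takes a trajectory much longer than $N$. We show that the number of states, the transitions and the rewards can be identified earlier, and we determine how much earlier.

We fix an MDP with finitely many reward values and positive transition probabilities, logged in steady state under a constant policy that tries every action, and let $N$ grow. For arbitrary memoryless emissions and models without aliased states, the threshold for consistent selection is $N/\log N$ steps. When each state emits uniformly from a fixed, unknown fraction of the observations, we characterize the sample exponent of every continuous function of the model. The threshold is $N^{1-1/\kappa}$ whenever an explicit combinatorial invariant $\kappa$ is finite. For selecting the number of states among reduced models with at most $S\ge5$ states, $\kappa$ is of order $3^{S/3}$. Under a rank condition that holds for almost all transitions when rewards depend on the state, the threshold for identifying the whole model is $\sqrt N$.

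**Categories and Subject Descriptors:** G.3 [Probability and Statistics]: Markov Processes

**Keywords:** Model Selection, Block MDPs, State Aggregation, Sample Complexity

## 1. INTRODUCTION

Before an MDP can be estimated or optimized, its state space has to be chosen. Hallak, Di-Castro and Mannor [7] posed this choice as a statistical problem. Each observation determines the state, and the correct model has no aliased states, that is, no states that can be merged without changing rewards or dynamics. Their criteria are consistent when an expert supplies a list of maps from observations to states that contains the correct map.

We ask how much data is needed when there is no such list. The usual route is to learn the map by clustering and then count the clusters. With $N$ possible observations, this takes $T\gg N$ steps [9, 17, 21]. However, the model is a much smaller object than the map. A firm may want to learn from a pilot study how many kinds of customers it has, and how they respond to its actions, long before it has seen most customer profiles.

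We show that this is possible because the model has no aliased states. All results concern a fixed model with finitely many reward values and positive transitions, a stationary trajectory under a constant policy of full support, and $N\to\infty$. Emissions are called *flat* if each state emits uniformly from a fixed fraction of the observations.

1. **Exact exponents for flat emissions.** Repeated observations tie pieces of the trajectory into trees. Two models become distinguishable at $T\approx N^{1-1/k}$, where $k$ is the least number of pieces in a tree whose frequency differs between them. This gives the sample exponent of every continuous target on every $\sigma$-compact class of models (Theorems 1 and 2).
2. **Worst and typical cases for flat emissions.** Among reduced models with at most $S\ge5$ states, which include those without aliased states, the largest $k$ lies between $3^{S/3}/7$ and $4\cdot3^{S/3}$ (Theorem 3). Under a generic rank condition it is two (Theorem 4).
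3. **Arbitrary emissions.** If $T\gg N/\log N$, one selector identifies every model without aliased states, with no prior bound on its size. If $T\ll N/\log N$, no selector can tell a certain three-state model from a certain six-state model (Theorems 5 and 6).

Section 2 gives the setup and Section 3 reviews related work. Section 4 proves the lower bound for flat emissions, and Section 5 gives a criterion that matches it. Section 6 bounds the resulting exponent. Section 7 treats arbitrary emissions, and Section 8 concludes.

## 2. SETUP

Fix finite sets of actions and rewards. An action-reward pair $y=(u,r)$ is called a *label*. Our counterexamples use the reward values 0 and 1. In them all actions are equally likely and have the same effect, so we omit the actions.

**Definition 1.** A *model* $M$ consists of a finite state set $\mathcal S$, transitions $P(s'|s,u)$, reward distributions $R(r|s,u)$ and a logging policy $b(u|s)$. For $y=(u,r)$ put
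$$e_y(s)=b(u|s)R(r|s,u),\qquad K_y(s,s')=e_y(s)P(s'|s,u).$$
An *emission* is a family of distributions $q(\cdot|s)$ on $[N]=\{1,\dots,N\}$ with disjoint supports.

In state $s_t$ the system draws $o_t\sim q(\cdot|s_t)$. Independently, it draws $(y_t,s_{t+1})$ with probability $K_{y_t}(s_t,s_{t+1})$. The learner knows $N$ and sees $D_T=(o_1,y_1,\dots,o_T,y_T)$. It knows neither $M$ nor $q$.

**Assumption 1.** All $b(u|s)$ and $P(s'|s,u)$ are positive, and $s_1$ is drawn from the stationary distribution $\pi$ of $\sum_yK_y$.

This assumption is in force throughout. Under it, the matrices $K_y$ determine the model. We write $\pi(f)=\sum_s\pi(s)f(s)$, and likewise for other measures.

**Definition 2.** A partition of $\mathcal S$ is an *aggregation* if the space of functions constant on its cells is invariant under every $K_y$. A model has *no aliased states* if its only aggregation is the partition into singletons.

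When $b$ does not depend on the state, an aggregation is exactly a bisimulation [6], the notion used in [7].

**Definition 3.** A *flat model* is a model together with a positive probability vector $\alpha$ on $\mathcal S$. Its admissible emissions are those in which $q(\cdot|s)$ is uniform on $N_s$ observations, with $|N_s-\alpha(s)N|\le N^{2/3}$. Put $w=\pi/\alpha$. A flat model is *reduced* if the partition into singletons is its only aggregation with $w$ constant on each cell.

The vector $\alpha$ is also unknown. A flat model without aliased states is reduced. So is one in which $w$ takes distinct values, even if there are no rewards.

We give the models of each size their Euclidean topology and take the disjoint union over sizes. A *class* is a countable union of compact sets of models. Having no aliased states and being reduced are open conditions, so both define classes.

**Definition 4.** A *target* is a continuous map $\Psi$ from a class to a metric space. Let $T=T(N)$. A selector $\hat\Psi(D_T)$ is *weakly consistent* if $\hat\Psi\to\Psi(M)$ in probability as $N\to\infty$, for every $M$ in the class and every sequence of admissible emissions. The *threshold* of $\Psi$ is $t(N)$ if such a selector exists whenever $T/t\to\infty$, and none exists when $T/t\to0$.

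The number of states is a target. So is the whole model up to relabeling. For the latter, models of different sizes are at distance one, and models of equal size are compared entrywise under the best relabeling.

We will use two mixing facts. Choose $c\in(0,1)$ with $P(s'|s,u)\ge c\pi(s')$. Each transition can then be simulated by a coin that, with probability $c$, *restarts* the chain from $\pi$. In particular, $\sum_yK_y$ contracts mean-zero functions in $L^2(\pi)$ by the factor $1-c$.

- **(F1)** Let $X_t$ be the window of $\ell$ transitions that starts at time $t$, including its states. Summing covariances shows that the average of $f(X_t)$ over $n$ distinct times has variance at most $(1+2\ell+2/c)\,\mathbb Ef(X_1)^2/n$.
- **(F2)** Cut $k$ *batches* of length $\lfloor T/2k\rfloor$ from the trajectory, separated by gaps of the same length. For fixed $k$ and $T\to\infty$, they are within $o(1)$ in total variation of independent stationary trajectories. We treat them as independent.

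Both facts are uniform over emissions and over compact sets of models.

**Example 1.** Let $M$ have one state with Bernoulli$(1/2)$ rewards. Let $M'$ draw one of two states by a fair coin at each step, with rewards Bernoulli$(1/4)$ and Bernoulli$(3/4)$, and let $\alpha=(1/2,1/2)$. The reward sequences have the same law. But two visits to the same observation both pay with probability about $1/4$ in $M$ and $5/16$ in $M'$. Such repetitions appear at $T\approx\sqrt N$.

## 3. PREVIOUS WORK

The selection problem and the role of aliased states come from [7]. Jiang et al. [10] gave finite-sample guarantees for choosing among given nested abstractions. The observation model is now known as a block MDP [4].

The closest results have no candidate maps. Sanders et al. [17] studied clustering with flat emissions. Jedra et al. [9] showed, under regularity conditions, that $T/N\to\infty$ is necessary and sufficient for accurate decoding in block MDPs, and estimated the model from the decoded states. Van Vuren et al. [21] estimated the number of clusters consistently when $T/N\to\infty$. These works also cover symmetric chains that are not reduced. For such chains, Huang et al. [8] showed that $\Omega(N)$ samples can be needed just to tell two states from one. Our results show what changes when aliasing is excluded.

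Estimating a quantity without learning the underlying object is a familiar theme. Exponents $1-1/k$ arise from $k$-fold collisions in independent samples [1, 16]. The scale $N/\log N$ is due to Valiant and Valiant [19]. In Section 7 we borrow smoothed count weights from Orlitsky et al. [15] and Chebyshev moment matching from Wu and Yang [22]. Kong et al. [11] estimated the optimal value of linear contextual bandits from sublinear data.

Our tests are a form of those of Larsen and Skou [12], who characterized bisimulation by experiments that can copy a state. Here repeated observations supply the copies. Tree counts are also known to characterize color refinement [3, 5], and transferring identities by integrating their squares is standard for graph limits [14]. For a mixture of $S$ distributions, groups of $2S-1$ samples suffice for identification [20]. Theorem 3 shows that dynamics make the corresponding number exponential.

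## 4. LIMITS OF SHORT TRAJECTORIES

In Sections 4–6 all models are flat. We first define the statistics that a short trajectory can reveal.

**Definition 5.** A *strand* is a word of $\ell\ge0$ labels, with positions $0,\dots,\ell$. A *pattern* $\tau$ consists of $k$ strands and $k-1$ *ties*. A tie joins two positions on different strands, and the ties form a tree on the set of strands.

Run an independent stationary copy of the model along each strand, and let $s_p$ be the state at position $p$. The *density* of $\tau$ is $d_\tau(M)=\mathbb EW_\tau$, where
$$W_\tau=\mathbf 1\{\text{each copy emits its word}\}\prod_{\text{ties }\{p,p'\}}\frac{\mathbf 1\{s_p=s_{p'}\}}{\alpha(s_p)}.$$
Let $k(M,M')$ be the least number of strands in a pattern with $d_\tau(M)\ne d_\tau(M')$, or $\infty$ if there is no such pattern.

**THEOREM 1.** *Let $2\le k\le k(M,M')$ with $k$ finite, and let $T=o(N^{1-1/k})$. There are priors on the admissible emissions of $M$ and of $M'$ under which the two laws of $D_T$ have total variation distance tending to zero.*

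PROOF. We may assume $T\to\infty$. Choose $c$ valid for both models and smaller than every entry of $\alpha$ and $\alpha'$. We describe the construction for $M$; that for $M'$ is the same.

Give each $x\in[N]$ an independent state $\sigma(x)\sim\alpha$, and let $s$ emit uniformly from $\sigma^{-1}(s)$. This emission is admissible with probability $1-o(1)$, so it suffices to analyze this unconditioned prior.

*A more informative experiment.* To emit from state $s$, repeatedly draw a uniform *probe* $x\in[N]$ and accept it with probability
$$c\,\mathbf 1\{\sigma(x)=s\}/\alpha(s).\tag{1}$$
The first accepted probe is the observation. Then draw the label and the restart coin, and move to the next state.

The *transcript* lists the first $n=\lceil4T/c\rceil$ probes, their acceptance decisions, and the associated labels and coins. For admissible $\sigma$ and large $N$, each probe is accepted with conditional probability at least $c/2$. Hence the transcript contains $D_T$ with probability $1-o(1)$.

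Restarts divide the transcript into *segments*. Form a bipartite multigraph between segments and elements of $[N]$, with one edge for each probe. Call the transcript *good* if this graph is a forest and every component has fewer than $k$ segments.

*Good transcripts have the same probability in both models.* The probability of a transcript is $N^{-n}$ times an average over $\sigma$ of a sum over hidden states. The summand is a product of the following factors:

- $\pi(s)$ at the start of each segment;
- $K_y(s,s')-c\,e_y(s)\pi(s')$ for each transition inside a segment;
- $c\,e_y(s)$ at the end of each segment, where the last segment may instead have $(1-c)e_y(s)$ or $1$;
- expression (1) for each accepted probe, and one minus (1) for each rejected probe.

Expand all the differences. Each resulting term has a coefficient that does not depend on the model. In it, the segments are cut into pieces wherever $e_y(s)\pi(s')$ was chosen, and each piece is an independent stationary run emitting a prescribed word. Some probes retain a factor $\mathbf 1\{\sigma(x)=s\}/\alpha(s)$.

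Suppose $a\ge1$ retained probes equal $x$. Averaging over $\sigma(x)$ forces their states to agree and gives the factor $\alpha(s)^{-(a-1)}$. This is the factor of $a-1$ ties.

For a good transcript, these ties form a forest on the pieces and never connect two pieces of the same segment. Otherwise the bipartite graph would contain a cycle. The term is therefore its coefficient times a product of densities with fewer than $k$ strands each. It is the same in both models.

*Bad transcripts are rare.* Fix an admissible $\sigma$. Given the past, each probe is uniform and ends its segment with probability at least $\gamma=c^2/2$. A bad transcript contains one of two witnesses, each using at most $2k$ probes:

- a subtree with $g=k$ segments, imposing $e=k-1$ equalities between probes;
- a cycle with $1\le g<k$ segments, imposing $e=g$ equalities.

Fix the indices of the witness probes, their $g$ groups by segment, and the equalities. Let $z$ be the number of other probes lying between the first and last members of a group. None of these may end a segment. In addition, $e$ witness probes must each equal a specified earlier probe. Successive conditioning bounds the probability by $N^{-e}(1-\gamma)^z$.

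Summing over the first index of each group and over the gaps within groups gives at most $n^g\gamma^{-2k}N^{-e}$. The number of witness shapes depends only on $k$. Thus the probability of a bad transcript is $O(n^k/N^{k-1}+n/N)=o(1)$. □

If the two models share a policy $b$ that does not depend on the state, the theorem also holds for adaptively chosen actions. An adaptive rule multiplies both probabilities of a transcript by the same factor, and it does not affect the bound on bad transcripts.

The proof also shows that the map is out of reach when $T=o(N)$. Only $o(N)$ observations are probed, and the states of the others are independent of the transcript.

## 5. COLLISION BASED CRITERION

We now show that counting patterns attains the bound of Theorem 1. For a pattern $\tau$ with $k$ strands, take $k$ batches. Given one window from each batch, of the length of the corresponding strand, put
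$$h=N^{k-1}\,\mathbf 1\{\text{each window shows its word}\}\prod_{\text{ties }\{p,p'\}}\mathbf 1\{o_p=o_{p'}\}.$$
Let $\hat d_\tau$ be the average of $h$ over all choices of windows. For fixed $\tau$, it can be computed in $O(T)$ dictionary operations by summing from the leaves of the tree of strands.

**LEMMA 1.** *If $T/N^{1-1/k}\to\infty$, then $\hat d_\tau\to d_\tau(M)$ in probability, uniformly over admissible emissions and compact sets of models.*

PROOF. Constants $C$ depend only on $\tau$ and the compact set. The mean of $h$ is the density with $N_s/N$ in place of $\alpha(s)$. Hence the bias is $O(N^{-1/3})$.

For a nonempty set $J$ of strands, let $h_J$ be the conditional mean of $h$ given the windows in $J$. Root the tree at a member of $J$, and assign to every other strand the factor $N\mathbf 1\{o_p=o_{p'}\}$ of the tie to its parent.

Bound the word indicators by one, and the factors assigned to members of $J$ by $N$. Integrate the remaining factors from the leaves upward. Each integrates to at most $C$, since every observation has stationary probability at most $C/N$. Thus $h_J\le CN^{|J|-1}$. Since $\mathbb Eh_J\le C$, we also have $\mathbb Eh_J^2\le CN^{|J|-1}$.

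Hoeffding's decomposition writes $h-\mathbb Eh=\sum_{J\ne\emptyset}h^J$. Here $h^J$ depends on the windows in $J$, has mean zero in each of them, and satisfies $\mathbb E(h^J)^2\le\mathbb Eh_J^2$. Apply (F1) to one batch at a time, conditioning on the others. The average of $h^J$ then has second moment at most $CN^{|J|-1}/T^{|J|}$, which tends to zero for every $|J|\le k$. □

The criterion selects the simplest model that fits the estimates. We state it in a form that also applies to arbitrary emissions.

**LEMMA 2.** *Let $g_1,g_2,\dots$ be continuous real functions on a class, whose values together determine $\Psi$. Suppose each has an estimator $\hat g_i$ that is consistent uniformly over admissible emissions and compact sets. Then $\Psi$ has a weakly consistent selector.*

PROOF. Write the class as an increasing union of compact sets $\mathcal C_j$. Let $J=J(N)\to\infty$ so slowly that, for large $N$ and all $M\in\mathcal C_J$,
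$$\mathbb P\Big(\max_{i\le J}|\hat g_i-g_i(M)|>1/J\Big)\le1/J.$$
Say that $M'$ *fits* if $|\hat g_i-g_i(M')|\le1/J$ for all $i\le J$. Choose a fitting model $\hat M$ from the first $\mathcal C_j$ that contains one, and return $\Psi(\hat M)$. If no model fits, return anything.

Let the true model lie in $\mathcal C_j$. It fits with probability $1-o(1)$. In that case $\hat M\in\mathcal C_j$ and $|g_i(\hat M)-g_i(M)|\le2/J$ for $i\le J$. Every limit point of such models has the same values $g_i$ as $M$, and hence the same $\Psi$. Compactness and continuity give $\Psi(\hat M)\to\Psi(M)$. □

**THEOREM 2.** *Let $\Psi$ be a nonconstant target on a class of flat models, and put*
$$\kappa=\sup\{k(M,M'):\Psi(M)\ne\Psi(M')\}.$$
*If $\kappa<\infty$, the threshold of $\Psi$ is $N^{1-1/\kappa}$. If $\kappa=\infty$, there is no weakly consistent selector with $T=O(N^{1-\epsilon})$, for any $\epsilon>0$.*

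PROOF. If $\kappa<\infty$, the countably many densities with at most $\kappa$ strands determine $\Psi$. Lemmas 1 and 2 give the selector.

Conversely, for each finite $k$ with $2\le k\le\kappa$, some pair with different targets has $k(M,M')\ge k$. Consistency along every sequence of emissions implies consistency under any priors on them. Theorem 1 rules this out when $T=o(N^{1-1/k})$. For $\kappa=1$ the lower bound is vacuous. □

## 6. THE NUMBER OF STRANDS

Theorem 2 turns the statistical question into an algebraic one, which we now answer for model selection.

**THEOREM 3.** *Let $S\ge5$, and consider the class of reduced flat models with at most $S$ states. For the number of states, and also for the whole model,*
$$\tfrac17\,3^{S/3}\le\kappa\le4\cdot3^{S/3}.$$
*The lower bound is witnessed by two models without aliased states whose transition probabilities are all at least $1/(2S)$.*

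### 6.1 Upper bound

A *rooted* pattern has one marked position. It defines a function
$$f_\tau(s)=\mathbb E[W_\tau\mathbf 1\{s_{\rm root}=s\}]/\alpha(s),\qquad\text{with }\alpha(f_\tau)=d_\tau.$$
Independence and the Markov property give three rules:

- A single empty strand has function $w$.
- Tying the roots of two patterns, and keeping one as the root, multiplies their functions.
- If the root is first on its strand, prepending $y$ and moving the root to the new first position applies the operator $A_yf=wK_y(f/w)$.

A *test* is a rooted pattern generated by these rules. Let $V_d$ be the span of the functions of tests with at most $d$ strands. Then $w\in V_1$, $A_yV_d\subseteq V_d$ and $V_dV_{d'}\subseteq V_{d+d'}$.

**LEMMA 3.** *If $M$ is reduced and has at most $S$ states, then $V_D=\mathbb R^{\mathcal S}$ for some $D\le3^{S/3}$.*

PROOF. Start with $d_1=1$. If $V=V_{d_j}$ is not closed under products, let $e_j\ge2$ be the least $e$ for which $V+V^2+\dots+V^e$ is closed. Set $d_{j+1}=e_jd_j$.

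These partial sums grow strictly until they become closed, so the last has dimension at least $\dim V+e_j-1$. It is contained in $V_{d_{j+1}}$, and the containment is strict if $V_{d_{j+1}}$ is not closed.

Thus every round adds at least $e_j$ dimensions, except the last, which adds at least $e_j-1$. Since $\dim V_1\ge1$, the process ends with $\sum_je_j\le S$. Every positive integer satisfies $e\le3^{e/3}$, so the final index is $D=\prod_je_j\le3^{S/3}$.

The space $V_D$ is closed under products and contains the positive function $w$. By polynomial interpolation it contains $1$ and $1/w$. It is therefore the space of functions constant on the cells of some partition, and it is invariant under $K_yf=w^{-1}A_y(wf)$. This partition is an aggregation with $w$ constant on cells. Since $M$ is reduced, its cells are singletons. □

**LEMMA 4.** *Let $M,M'$ be reduced, with $M$ having at most $S$ states. If all tests with at most $4\cdot3^{S/3}$ strands have equal densities in the two models, then $M=M'$ up to relabeling.*

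PROOF. Take $D$ from Lemma 3. Let $\psi$ be a formal linear combination of the constant $1$ and tests with at most $2D$ strands. Then $\alpha(\psi^2)$ has the same value in both models. Hence, if $\psi$ vanishes in $M$, it vanishes in $M'$.

Choose combinations $\phi_s$ of tests with at most $D$ strands that evaluate in $M$ to the indicators $\mathbf 1_s$. The following identities hold in $M$, and so transfer to $M'$:
$$\phi_s\phi_{s'}=\mathbf 1\{s=s'\}\phi_s,\qquad\sum_s\phi_s=1,$$
$$w=\sum_sw(s)\phi_s,\qquad A_y\phi_{s'}=\sum_sA_y(s,s')\phi_s.$$
The numerical coefficients on the right are those of $M$.

In $M'$, the $\phi_s$ are thus indicators of the cells $B_s$ of a partition, with $\alpha'(B_s)=\alpha(s)>0$. On $B_s$ we have $w'=w(s)$ and $K'_y\mathbf 1_{B_{s'}}=K_y(s,s')$. Since $M'$ is reduced, each cell is a singleton. □

This proves the upper bound in Theorem 3.

### 6.2 Lower bound

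We construct a hierarchy in which each distinction between states is visible only through the cube of the preceding one.

*The models.* Put $L=\lfloor(S-2)/3\rfloor$ and $n=3L+2$. The states are $1,\dots,n$, and inner products use the uniform distribution. Let $B_j=\{3j-2,\dots,n\}$ for $1\le j\le L+1$.

For $j\le L$, let $\xi_j$ take the values $1,2,3$ on the first three states of $B_j$ and vanish elsewhere. Gram–Schmidt applied to $\mathbf 1_{B_j},\xi_j,\xi_j^2,\xi_j^3$ gives three unit vectors $p_{j,1},p_{j,2},p_{j,3}$ orthogonal to $\mathbf 1_{B_j}$. Let $p_{L+1,1}$ be a mean-zero unit vector supported on the two states of $B_{L+1}$. Together with $1$, these vectors form an orthonormal basis.

Define the symmetric matrix $P$ by
$$Pf=\langle1,f\rangle+\frac1{2n}\sum_{j=1}^L\big(\langle p_{j,3},f\rangle p_{j+1,1}+\langle p_{j+1,1},f\rangle p_{j,3}\big).$$
Define $P^\circ$ by omitting the term $j=L$. The squares of the basis functions sum to $n$ at each state. By Cauchy–Schwarz, all entries of both matrices are therefore at least $1/(2n)$. Both matrices are doubly stochastic. Take $\alpha$ uniform and rewards Bernoulli$((1+\xi_1)/5)$.

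Let $M'$ use $P$. Under $P^\circ$, the last two states have identical rows, columns and rewards. Let $M$ be the model obtained from $P^\circ$ by merging them and adding their masses $\alpha$. This merging changes no density.

Neither model has aliased states. The functions constant on the cells of an aggregation include $\xi_1$, because of the rewards. Suppose they include the indicators of the four parts of $B_j$, namely its first three states and $B_{j+1}$. Then they include $p_{j,3}$, and hence $Pp_{j,3}=p_{j+1,1}/(2n)$, which separates the parts of $B_{j+1}$. Induction separates all states of $M'$. The same induction, stopped one level earlier, applies to $M$.

*A grading.* Give $1$ weight zero and $p_{j,i}$ weight $i3^{j-1}$. Let $U_d$ be the span of the basis functions of weight at most $d$. These spaces have three properties.

(a) $U_dU_{d'}\subseteq U_{d+d'}$. A basis function of a lower level is constant on the support of one of a higher level. Within a level, $p_{j,i}p_{j,i'}$ is a combination of $\mathbf 1_{B_j}\in U_{3^{j-1}}$ and the $p_{j,l}$ with $l\le i+i'$.

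(b) For $d\ge3$, multiplication by any function of $\xi_1$ preserves $U_d$. Such functions form an algebra inside $U_3$, and they act as scalars on all higher levels.

(c) $P$ and $P^\circ$ preserve each $U_d$, map $U_2$ to constants, and coincide on $U_d$ for $d<3^L$. This follows from the definition of $P$, since $p_{j,3}$ and $p_{j+1,1}$ both have weight $3^j$.

*Comparing densities.* Identify the tied positions of a $k$-strand pattern. This gives a tree with directed, labeled edges, which we root arbitrarily. Let $g_v$ be the product of $e_y$ over the edges directed out of $v$. Since $\alpha=\pi$ is uniform and $P$ is symmetric, the density is $\langle1,f_{\rm root}\rangle$, where
$$f_v=g_v\prod_{v'\text{ child of }v}Pf_{v'}.$$
Each $g_v$ is a function of $\xi_1$. It lies in $U_2$ if $v$ has out-degree at most two.

Let $m_v$ count the vertices of out-degree at least three in the subtree at $v$. We claim that $f_v\in U_{\max(2,3m_v)}$ and $Pf_v\in U_{3m_v}$. If $m_v=0$, the children contribute constants, so $f_v\in U_2$. If $m_v\ge1$, the claim follows by induction from (a), (b) and (c).

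A vertex of out-degree at least three uses at least two ties, so $m_v\le(k-1)/2$. If $k\le2\cdot3^{L-1}$, every $f_v$ therefore lies in a space on which $P=P^\circ$, and the two densities agree. Hence
$$k(M,M')>2\cdot3^{L-1}\ge2\cdot3^{(S-7)/3}>3^{S/3}/7.$$
The two models have different numbers of states, so Theorem 3 follows. □

### 6.3 Generic models

For a word $\mathbf y=y_1\cdots y_\ell$, write $K_{\mathbf y}=K_{y_1}\cdots K_{y_\ell}$. Call a model *full* if the vectors $K_{\mathbf y}1$ span $\mathbb R^{\mathcal S}$, and so do the row vectors $\pi K_{\mathbf y}$. This is an open condition, and it excludes aliased states.

**THEOREM 4.** *On the class of full flat models of all sizes, the threshold for identifying the model is $\sqrt N$. For fixed $b$ and $R$ with some $e_y$ nonconstant, Lebesgue-almost every transition kernel gives a full model.*

PROOF. Let $M$ be full. Let $M'$ have no aliased states and agree with $M$ on patterns with at most two strands.

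A strand rooted between the words $\mathbf x$ and $\mathbf y$ has function $G_{\mathbf x}F_{\mathbf y}$, where $G_{\mathbf x}=(\pi K_{\mathbf x})/\alpha$ and $F_{\mathbf y}=K_{\mathbf y}1$. In particular, $G_\emptyset=w$ and $F_\emptyset=1$. As in Lemma 4, linear identities among these products transfer from $M$ to $M'$.

Choose combinations $F_s$ and $G_s$ that equal $\mathbf 1_s$ and $w\mathbf 1_s$ in $M$. Transfer the identities
$$G_s=wF_s,\qquad G_sF_{s'}=\mathbf 1\{s=s'\}G_s,$$
$$\sum_swF_s=w,\qquad wK_yF_{s'}=\sum_sK_y(s,s')\,wF_s.$$
Dividing by $w'$ shows that in $M'$ the $F_s$ are indicators of an aggregation with quotient $K$. Its cells are nonempty, because $\pi'(F_s)=\pi(s)$. Hence $K'=K$ up to relabeling. The two-strand quantity $\alpha((wF_s)^2)=\pi(s)^2/\alpha(s)$ then gives $\alpha'=\alpha$. Thus $\kappa\le2$.

For genericity, give every action the same positive symmetric matrix $P$, with distinct nonzero eigenvalues and no eigenvector orthogonal to $e_y$. Such a matrix exists near the uniform matrix, because $e_y$ is nonconstant and has positive mean. The vectors $P^ie_y$ with $i\ge1$ span $\mathbb R^{\mathcal S}$, so this model is full. The minors that witness this are nonzero rational functions of the transitions, and so vanish only on a null set.

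For the lower bound, take a full three-state model in which states 1 and 2 share $b$ and $R$. Let $\Gamma\ne I$ be close to $I$, satisfy $\Gamma1=1$, and differ from $I$ only in the block of these two states. It commutes with every $\operatorname{diag}(e_y)$. Hence the matrices $\Gamma K_y\Gamma^{-1}$ define a full model with the same word probabilities.

The new matrices are not all equal to the old ones, since otherwise $\Gamma$ would fix every $K_{\mathbf y}1$. For $\Gamma$ close enough to $I$, they are not a relabeling of the old ones either. Thus $\kappa=2$, and Theorem 2 applies. □

## 7. EXTENSION TO ARBITRARY EMISSIONS

Now every emission on $[N]$ is admissible. Collisions then favor frequent observations by unknown factors. The next two theorems show that removing this bias costs exactly $N/\log N$ samples in the worst case.

### 7.1 A consistent selector

**THEOREM 5.** *If $T\log N/N\to\infty$, the whole model has a weakly consistent selector on the class of all models without aliased states, under arbitrary emissions.*

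PROOF. Apply Lemma 4 with the formal choice $\alpha=\pi$. Tests are then generated from $1$ by products and the operators $K_y$, and the numbers $\pi(f)$ determine the model. By Lemma 2, it suffices to estimate each $\pi(f)$. All bounds below are uniform over emissions and compact sets of models.

*Count weights.* Discard data so that $T\le N$, and put $L=\lceil\sqrt{N\log N/T}\rceil$. Then $L=o(\log N)$ and $LT/N\to\infty$. Define
$$a_n=1-(-1)^n\binom Ln.$$
We have $a_0=0$, $a_n=1$ for $n>L$, and $|a_n|\le N^{o(1)}$.

The integral formula for Laguerre polynomials [18, Theorem 5.4] states that
$$e^{-x}\sum_{n=0}^L\binom Ln\frac{(-x)^n}{n!}=\mathbb EJ_0(2\sqrt{xG}),\qquad G\sim\text{Gamma}(L+1,1).$$
The Bessel function $J_0$ is bounded by one in absolute value and vanishes at infinity. Hence $\mathbb Ea_{{\rm Poi}(x)}$ lies in $[0,2]$. For every fixed $\delta>0$, it tends to one uniformly on $x\ge\delta T/N$.

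If $m$ is of order $T$, then $\mathbb Ea_{{\rm Bin}(m,p)}-\mathbb Ea_{{\rm Poi}(mp)}\to0$ uniformly in $p$. Indeed, for $p\le N^{-2/3}$ the two laws are within $mp^2=O(N^{-1/3})$ in total variation. For larger $p$, Chebyshev's inequality shows that both variables exceed $L$ except with probability at most $N^{-1/3+o(1)}$.

*Representing a test.* For each test $f$, we use a bounded number of batches to construct $\hat f:[N]\to\mathbb R$ with
$$\|\hat f\|_\infty\le N^{o(1)},\qquad\sum_oq(o|s)\hat f(o)\to f(s)\ \text{ in probability for all }s.\tag{2}$$
By (F1), the average of $\hat f(o_t)$ over one more batch then converges to $\pi(f)$.

Take $\hat1=1$. Any other test has the form $f=\prod_{i=1}^mK_{y_i}g_i$, with smaller tests $g_i$. Suppose the $\hat g_i$ have been constructed, and take $m$ fresh batches. For the even times $t$ of batch $i$, put
$$Z_t=\mathbf 1\{y_t=y_i\}\,\hat g_i(o_{t+1}).$$
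Let $n_i(o)$ count these times with $o_t=o$. Let $\hat h_i(o)$ be $a_{n_i(o)}$ times the mean of $Z_t$ over them, or zero if there are none. Set $\hat f=\prod_i\hat h_i$. The bound on $\|\hat f\|_\infty$ is immediate.

Condition on the earlier batches and on all states, labels and odd-time observations of the fresh ones. The even-time observations are then independent, with laws $q(\cdot|s_t)$.

Fix $s$. Let $T_i$ count the even-time visits to $s$ in batch $i$, and let $\bar Z_i$ be the mean of $Z_t$ over these visits. By (F1) and the induction hypothesis, $T_i$ is of order $T$ with probability $1-o(1)$, and $\bar Z_i\to K_{y_i}g_i(s)$ in probability.

Given their number, the visits to $o$ form a uniform subset of the $T_i$ visits. So $\Phi=\sum_oq(o|s)\hat f(o)$ has conditional mean
$$\prod_i\bar Z_i\cdot\sum_oq(o|s)\prod_i\mathbb Ea_{{\rm Bin}(T_i,q(o|s))}.$$
The last product is bounded, and it tends to one uniformly on $q(o|s)\ge\delta/N$. The other observations have total mass at most $\delta$. Since $\delta$ is arbitrary, the conditional mean tends to $f(s)$.

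Finally, delete one visit to $o$ from batch $i$, leaving $n'$ other visits to $o$. This changes $\Phi$ by at most $N^{o(1)}q(o|s)/(n'+1)$. For $n'>L$ this is the usual bound on the change of a mean. For $n'\le L$ it follows from the bounds on $\|\hat h_i\|_\infty$.

Given that the deleted observation is $o$, we have $n'\sim{\rm Bin}(T_i-1,q(o|s))$, and so
$$\mathbb E(n'+1)^{-2}\le\mathbb E\frac2{(n'+1)(n'+2)}\le\frac2{T_i^2q(o|s)^2}.$$
The Efron–Stein inequality [2, Theorem 3.1] bounds the conditional variance of $\Phi$ by the sum of these expected squared changes. That sum is at most $N^{o(1)}\sum_i1/T_i\to0$. This proves (2). □

### 7.2 A matching lower bound

**THEOREM 6.** *There are two fixed models without aliased states, with three and six states, that no selector distinguishes consistently under arbitrary emissions when $T=o(N/\log N)$.*

PROOF. *The models.* Take states $(\theta,\pm)$ with $\theta\in\{1,2,3\}$ and rewards Bernoulli$(\theta/4)$. Put
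$$\pi(\theta,+)=\tfrac3{15},\quad\pi(\theta,-)=\tfrac2{15},\quad v=(\tfrac12,-1,\tfrac12),\quad h(\theta,\pm)=\pm v_\theta.$$
For $\beta\in\{0,1\}$, let the transitions be
$$P_\beta(s,s')=\pi(s')\big(1+\tfrac\beta2h(s)h(s')\big).$$
Since $\pi(h)=0$, both matrices are stochastic with stationary law $\pi$.

For $\beta=0$, the sign can be absorbed into the emission. This leaves three states with distinct rewards. For $\beta=1$, the rewards separate the values of $\theta$, and $P_1v$ is a nonzero multiple of $h$, which separates the signs. So there are six states and none are aliased.

*Matching moments.* Let $m=\lceil\log N\rceil$ and $L=2m$. For $0\le i\le L$ put
$$z_i=1+3L^2\sin^2\frac{i\pi}{2L},\qquad\omega_i=\frac{(-1)^i\epsilon_i}{Zz_i}.$$
Here $\pi$ inside trigonometric functions is the usual constant, $\epsilon_0=\epsilon_L=1/2$, the other $\epsilon_i$ equal one, and $Z$ makes $\sum_i\omega_i=1$.

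Since $z_i\ge1+3i^2$, the alternating series bound gives $Z\ge1/4$. Hence $\sum_i|\omega_i|\le5$ and $\sum_i|\omega_i|z_i\le4L$.

The number $z_i^{j-1}$ is a polynomial of degree $j-1$ in $\cos(i\pi/L)$. Also, $\sum_i\epsilon_i(-1)^i\cos(li\pi/L)=0$ for $0\le l<L$. Therefore
$$\sum_i\omega_iz_i^j=0\qquad(1\le j\le L).\tag{3}$$
Add the same mass at $i=0$ to the positive and negative parts of $\omega$. This gives nonnegative vectors $\omega^+,\omega^-$ with sums 3 and 2 and with difference $\omega$.

*The prior.* Put $x_i=2z_i/N$. For each $s=(\theta,\pm)$ and each $i$, independently create a Poisson number of observations of state $s$ and weight $x_i$, with mean $\omega_i^\pm/(15x_i)$. Let $X_s$ be the total weight in state $s$, and let $X=\sum_sX_s$. Each state emits in proportion to the weights.

We have $\mathbb EX_s=\pi(s)$ and $\operatorname{Var}X_s=O(L/N)$. The expected number of observations is at most $N/2$. So with probability $1-o(1)$ there are at most $N$ observations and every $X_s\ge1/15$. Moreover,
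$$\chi:=\max_s\sum_oq(o|s)^2=O_{\mathbb P}(L/N),\qquad\Lambda:=T\max_ix_i=o(m).$$
Give the observations uniformly random distinct names in $[N]$.

Generate the transitions using independent fair coins $I_t$. If $I_t=0$, draw $s_{t+1}$ from $\pi$. If $I_t=1$, use the kernel $\pi(s')(1+\beta h(s)h(s'))$.

The *record* consists of the coins, the rewards, and the partition of the times into cells $B$ of equal observations. The names carry no further information. It suffices to show that the laws $\mathbb P_0,\mathbb P_1$ of the record are close.

*Removing the normalization.* Define a measure $\mathbb Q_\beta$ from the joint law of the emission and the trajectory. Replace each factor $\pi(s_t)q(o_t|s_t)$ by the weight of $o_t$, and multiply by $e^{-T(X-1)}$. The total mass of $\mathbb Q_0$ is $\mathbb E(Xe^{1-X})^T\le1$.

Let $T_s$ count the visits to $s$, and put $\Delta_s=X_s/\pi(s)-1$. When all $|\Delta_s|\le1/2$,
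$$\log\frac{d\mathbb Q_\beta}{d\mathbb P_\beta}=\sum_s\big((T_s-T\pi(s))\Delta_s+O(T\Delta_s^2)\big).\tag{4}$$
By (F1), $T_s-T\pi(s)=O_{\mathbb P}(\sqrt T)$. Since $TL/N\to0$, expression (4) tends to zero in $\mathbb P_\beta$-probability.

We next use the Mecke formula [13, Theorem 4.4]. It evaluates an expected sum over distinct Poisson points by adding those points to the process and integrating them against the intensity. Put
$$\mu_j(\theta,\pm)=\tfrac1{15}\sum_i\omega_i^\pm x_i^{j-1}e^{-Tx_i}.$$
Up to the common factor $2^{1-T}\mathbb Ee^{-T(X-1)}$, the $\mathbb Q_\beta$-mass of a record is
$$\sum_{(s_B)}\ \prod_B\Big[\mu_{|B|}(s_B)\prod_{t\in B}R(r_t|s_B)\Big]\prod_{t:I_t=1}\big(1+\beta h(s_{B(t)})h(s_{B(t+1)})\big),$$
where $B(t)$ is the cell containing $t$. Thus
$$\frac{\mathbb Q_1(\text{record})}{\mathbb Q_0(\text{record})}=\mathbb E\prod_{t:I_t=1}\big(1+h_{B(t)}h_{B(t+1)}\big).\tag{5}$$
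Here $h_B=h(s_B)\in[-1,1]$, and the $s_B$ are independent, with laws proportional to the bracketed factors.

If $|B|=1$, then $\mathbb Eh_B=0$, because $\sum_\theta v_\theta R(r|\theta)=0$ for both rewards. If $2\le j=|B|\le m$, expand $e^{-Tx_i}$ through degree $m-1$. By (3), all polynomial terms cancel in $\mu_j(\theta,+)-\mu_j(\theta,-)$. The remainder is at most $\Lambda^m/m!$, so
$$|\mathbb Eh_B|\le\frac{|\mu_j(\theta,+)-\mu_j(\theta,-)|}{\mu_j(\theta,+)+\mu_j(\theta,-)}\le\frac{e^\Lambda\Lambda^m}{m!}=:\delta.$$
Since $\Lambda=o(m)$, the number $\delta$ decays faster than every power of $N$.

*Good records.* Form a multigraph on the cells, with an edge between $B(t)$ and $B(t+1)$ whenever $I_t=1$. Call a record *good* if this graph is a forest and all cells have size at most $m$.

Expand (5) over sets of edges. In a forest, a nonempty edge set with $\ell$ leaves contributes at most $\delta^\ell$ in absolute value. The set is determined by its leaves and their grouping into components, so there are at most $T^{2\ell}$ such sets. On good records, (5) therefore differs from one by at most $\sum_{\ell\ge2}(T^2\delta)^\ell=o(1)$.

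Records are good with $\mathbb P_1$-probability $1-o(1)$. On the high-probability event above, a cell of size greater than $m$ occurs with probability at most $N(15\Lambda)^m/m!=o(1)$.

A simple cycle, including a loop or a double edge, splits into $\ell\ge1$ edge-disjoint maximal runs of consecutive times. Their $2\ell$ endpoints are distinct times, paired by equal observations. Given the emission, states and coins, these equalities have probability at most $\chi^\ell$. Each run has at most $T$ starting times and two directions, and a run of length $d$ requires $d$ coins equal to one. Given the emission, a cycle thus has probability at most $\sum_{\ell\ge1}(2T\chi)^\ell$, which tends to zero in probability.

*Conclusion.* By (4) and the estimate for good records, uniformly over sets $E$ of records,
$$\mathbb P_1(E)\le(1+o(1))\mathbb Q_0(E)+o(1),\qquad\mathbb P_0(E^c)\le(1+o(1))\mathbb Q_0(E^c)+o(1).$$
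Since $\mathbb Q_0$ has mass at most one, adding these gives $\mathbb P_1(E)-\mathbb P_0(E)\le o(1)$. □

## 8. CONCLUSIONS

Under Assumption 1, a model without aliased states can be identified while almost all of the $N$ possible observations remain unseen. With arbitrary emissions, the threshold is $N/\log N$, both for the number of states and for the whole model. With flat emissions, the exponent is determined by the fewest strands in a pattern that separates the alternatives. For reduced models with at most $S$ states this number is of order $3^{S/3}$ in the worst case, and for full models it is at most two.

The results are asymptotic in $N$ for a fixed model, and the constants may be large when states are nearly aliased. The pattern counts take linear time, but we have not bounded the cost of fitting a model to them. Theorem 1 uses positive transitions to restart the chain, and the exact exponents without positivity remain open.
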